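# Model-Free Decision Making without Online Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study interactive decision making with value function approximation. Foster, Golowich, Qian, Rakhlin and Sekhari (2023a) bound regret by the optimistic Decision-Estimation Coefficient (DEC) plus the error of an oracle for optimistic online estimation. We show that for finite classes, the oracle needs to be neither optimistic nor online. For an arbitrary divergence, it suffices to have an offline score that is unlikely to rank one fixed bad hypothesis ahead of the truth. Up to logarithmic factors, the estimation term becomes the cost of this single comparison times the logarithm of the number of hypotheses, and the optimistic DEC is replaced by a smaller coefficient. We give a class of MDPs on which, with the squared Bellman error as divergence, the earlier bound is linear for every oracle while ours is polylogarithmic. We also show that the ranking cannot be weakened to pairwise tests.

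## 1 Introduction

The Decision-Estimation Coefficient of Foster et al. (2021) splits a decision making problem into exploration, handled by a min-max problem, and estimation, handled by an oracle. Foster et al. (2023a) extended this approach to model-free reinforcement learning. Their main theorem permits any divergence, including asymmetric ones built from Bellman errors. In exchange, the oracle must predict well on decisions it has not yet seen and, following Zhang (2022), must not underestimate the optimal value on average.

Such oracles have been designed one divergence at a time, and they need not exist. We ask whether the same regret follows from what the analysis of an ordinary empirical risk minimizer provides: a hypothesis that fits the past data at least as well as the truth has small error on that data.

**Contributions.**

- We prove that it does, for every divergence and every finite hypothesis class (Theorem 2.1). We assume no symmetry, convexity or triangle inequality, and we use no confidence sets.
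- The bound uses a *target DEC*, which never exceeds the optimistic DEC. For Hellinger distance it also lower bounds regret (Proposition 3.3).
- Our assumption can hold when optimistic estimation is impossible and ordinary online estimation is exponentially more costly (Proposition 3.1). If the comparisons are not required to be transitive, the theorem is false (Proposition 3.2).

Section 2 gives the main result and an application. Section 3 examines the assumption and the coefficient. Proofs are in the appendices.

### 1.1 Problem Setting

We work in the framework of Decision Making with Structured Observations. In round $t\le T$ the learner draws $\pi^t\sim p^t\in\Delta(\Pi)$ and sees $(r^t,o^t)\sim M^\star(\pi^t)$, where $r^t\in[0,1]$. The model $M^\star$ belongs to a known class $\mathcal M$, which may be infinite. Let $f^M(\pi)$ be the mean reward, and suppose that $r-f^M(\pi)$ is $\sigma^2$-sub-Gaussian. One may always take $\sigma=1/2$.

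Each model has a statistic $\psi_M$, such as its optimal $Q$-function. We call these statistics *hypotheses*, and assume that $\Psi=\{\psi_M:M\in\mathcal M\}$ is finite. The statistic determines the optimal value, $v(\psi_M)=\max_\pi f^M(\pi)$. We write $\psi^\star,v^\star,f^\star$ for the quantities attached to $M^\star$, and
$$\mathbf{Reg}=\sum_{t=1}^T\mathbb E_{\pi\sim p^t}[v^\star-f^\star(\pi)].$$
A *divergence* is any function $D^\pi(\psi\|M)\ge0$ with $D^\pi(\psi_M\|M)=0$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### 1.2 Background: Optimistic Estimation-to-Decisions

For $\gamma>0$, the optimistic DEC is
$$\mathsf{odec}_\gamma=\sup_{\mu\in\Delta(\Psi)}\inf_{p\in\Delta(\Pi)}\sup_{M\in\mathcal M}\mathbb E_{\pi\sim p,\psi\sim\mu}\big[v(\psi)-f^M(\pi)-\gamma D^\pi(\psi\|M)\big].$$
An optimistic oracle outputs $\mu^t\in\Delta(\Psi)$ before round $t$. For every model and every way of choosing the $p^t$, it guarantees with probability $1-\delta$ that
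$$\sum_{t=1}^T\mathbb E_{\pi\sim p^t,\psi\sim\mu^t}\big[D^\pi(\psi\|M^\star)+\gamma^{-1}(v^\star-v(\psi))\big]\le\mathbf{OptEst}_\gamma(T,\delta).$$
An ordinary online oracle bounds the same sum, without the value term, by $\mathbf{Est}(T,\delta)$.

**Theorem 1.1** (Foster et al., 2023a, Theorem 2.1). *Given an optimistic oracle, one can ensure with probability $1-\delta$ that*
$$\mathbf{Reg}\le T\cdot\mathsf{odec}_\gamma+\gamma\cdot\mathbf{OptEst}_\gamma(T,\delta).\tag{1}$$

**Later work.** Liu et al. (2025) replace optimism by an information gain term. Their coefficient, the Dig-DEC, is still paired with an online estimator built for the divergence at hand. For the average Bellman error, their estimation term is of order $T^{1/3}\log|\Psi|$. Foster et al. (2024) convert offline estimators into online ones, but for metric-like losses, which Bellman divergences are not.

## 2 Decision Making with Ranking Oracles

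### 2.1 Ranking Oracles

A *ranking oracle* maps the data from $t$ rounds to a score $L^t(\psi)$ for each hypothesis, with lower scores preferred. A *run* is an interval $I$ of rounds in which one decision $\pi_I$ is repeated. It need not be maximal.

**Assumption 2.1** ($(\beta,\eta)$-ranking). We have $D\le\beta$. For every $M^\star\in\mathcal M$, every adaptive randomized strategy, and every *fixed* $\psi\in\Psi$, the following holds with probability at least $1-\eta$. For all $t\le T$ and all runs $I\subseteq[t]$,
$$L^t(\psi)\le L^t(\psi^\star)\quad\Longrightarrow\quad |I|\cdot D^{\pi_I}(\psi\|M^\star)\le\beta.\tag{2}$$

The conclusion of (2) is weaker than the usual in-sample bound $\sum_{i\le t}D^{\pi^i}(\psi\|M^\star)\le\beta$. It involves no union bound over $\Psi$. It also allows the true score to lie far above the smallest score, so it does not supply a confidence set.

For example, let $\Psi=\mathcal M$ and let $D$ be the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$. The square root of the likelihood ratio, multiplied by $\exp(\frac12\sum_iD^{\pi^i})$, is a supermartingale. Hence the negative log-likelihood satisfies the assumption with $\beta=2\log(e/\eta)$.

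More generally, it is enough to estimate the divergence from i.i.d. data at a single decision.

**Proposition 2.1.** *Let $D\le4c$. Suppose that for each $\psi$, $\pi$ and $k\le T$ there is a statistic $\widehat E(\psi)$ of $k$ independent draws from $M(\pi)$ such that, for every $M\in\mathcal M$,*
$$\mathbb P\Big(\big|\widehat E(\psi)-\sqrt{D^\pi(\psi\|M)}\big|>\sqrt{c/k}\Big)\le\frac{\eta}{2T^2}.$$
*Then $L^t(\psi)=\max_{\text{runs }I\subseteq[t]}\sqrt{|I|}\,\widehat E_I(\psi)$, with $L^0=0$, is a $(4c,\eta)$-ranking oracle.*

### 2.2 Algorithm and Main Result

Let $\Psi_u=\{\psi:v(\psi)\ge u\}$. The *target DEC* is
$$\mathsf{tdec}_\gamma=0\vee\sup_{u\in\mathbb R}\sup_{\mu\in\Delta(\Psi_u)}\inf_{p}\sup_{M:\psi_M\in\Psi_u}\mathbb E_{\pi\sim p,\psi\sim\mu}\big[u-f^M(\pi)-\gamma D^\pi(\psi\|M)\big].$$
The learner only has to reach a value promised by every hypothesis under consideration, and only in models where that value is attainable. In particular, $\mathsf{tdec}_\gamma\le\mathsf{odec}_\gamma$.

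**Theorem 2.1.** *Let $\delta\in(0,1)$ and $\iota=\log(10T/\delta)$. Suppose that Assumption 2.1 holds with $\eta=\delta/(2T^2)$. For every $\gamma>0$, Algorithm 1 ensures with probability at least $1-\delta$ that*
$$\mathbf{Reg}\lesssim T\cdot\mathsf{tdec}_\gamma+(1+\gamma\beta)\,\iota^3\log(2|\Psi|)+\sigma\iota^2\sqrt{T\log(2|\Psi|)}.\tag{3}$$

Thus $\mathbf{OptEst}$ in (1) is replaced by $\beta\log|\Psi|$, up to powers of $\iota$. The last term corresponds to the term $\sqrt{T\log|\Psi|}$ that the optimistic estimator of Zhang (2022) contributes to $\gamma\cdot\mathbf{OptEst}_\gamma$.

The algorithm uses the parameters
$$\varepsilon=\mathsf{tdec}_\gamma+\frac1T+\sigma\iota^2\sqrt{\frac{\log(2|\Psi|)}T},\qquad b=1+\gamma\beta+\frac{\sigma^2\iota}{\varepsilon},$$
$$\Theta=1000\,b\iota^2,\qquad R=5\Theta\log_2(2|\Psi|).$$
If $\varepsilon>1$ or $b>T$, then (3) holds for any algorithm, so we assume otherwise.

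**Algorithm 1 (Ranking-to-Decisions).** Set $U=1$. Epoch $e=0,1,\dots$ consists of the rounds $2^e\le t<2^{e+1}$ and uses the width $w=w_e=\min\{1,\varepsilon+4R/2^e\}$. Within an epoch, run phases one after another. When the epoch ends, abandon everything in progress and keep only $U$.

- **Phase.** Set $S=\Psi_{U-w}$. Run stages until $S$ is empty. Then set $U\leftarrow U-w$.
- **Stage.** Set $s=|S|$ and $m=\lceil s/4\rceil$. Start an empty dataset and give each $\psi\in S$ a *bill* of zero. Run blocks while $|S|\ge s/2$.
- **Block.**
  1. Sort $S$ by its scores on the stage's data. Let $S_{\rm top}$ be the first $m$ hypotheses and $S_{\rm bot}$ the last $m$. Let $\mu$ be uniform on $S_{\rm top}$.
  2. Choose $p$ such that for all $M$ with $\psi_M\in\Psi_{U-w}$,
  $$\mathbb E_{\pi\sim p,\psi\sim\mu}\big[U-w-f^M(\pi)-\gamma D^\pi(\psi\|M)\big]\le\varepsilon.\tag{4}$$
  3. Draw $\pi\sim p$ and an independent positive integer $n$ with $\mathbb P(n\ge k)=1/k$. Play $\pi$ for $n$ rounds, but stop as soon as the block's sum of $U-r^t+2w$ exceeds $7b$.
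  4. Add the block's sum of $U-r^t-90w$ to the bill of every $\psi\in S_{\rm bot}$. Remove from $S$ every hypothesis whose bill exceeds $\Theta$.

**Why it works.** The best-ranked hypotheses choose the decision, but the worst-ranked ones are billed when the reward falls short. Whenever the truth is billed, all the hypotheses that chose the decision rank at least as well as the truth. By (2), each of them can incur a large divergence in only one such block, so the true bill stays small. A large total shortfall must still be paid by someone, and it eliminates half of the hypotheses. The algorithm never needs to know whether $\mu$ is a good estimate.

The random run lengths turn a divergence of size $d$ into a violation of the bound in (2) with probability about $d/\beta$, without knowledge of $d$. The descending upper bound $U$ takes the place of the optimistic bonus.

**Remark 2.1** (Scope). Unlike (1), our bound requires a finite $\Psi$, and it loses constants and powers of $\iota$. We do not claim that every optimistic oracle yields a ranking oracle. The algorithm enumerates $\Psi$, so the result is statistical rather than computational.

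### 2.3 Application to Model-Free Reinforcement Learning

Let $\mathcal M$ consist of horizon-$H$ MDPs with a common initial distribution and optimal $Q$-functions in a finite class $\mathcal Q$. Take $\psi_M$ to be the optimal $Q$-function. Fix discrepancy functions $\ell_h(Q;z_h)$ of the transition $z_h$, bounded in absolute value by $L_{\rm bi}\ge1$, and estimation policies $\pi_Q^{\rm est}$.

The class is *bilinear* with dimension $d$ (Du et al., 2021; Foster et al., 2023a, Definition 2.1) if each model has vectors $X_h(Q),W_h(Q)\in\mathbb R^d$ with three properties:

- The absolute average Bellman error of $Q$ at layer $h$, under its greedy policy $\pi_Q$, is at most $|\langle X_h(Q),W_h(Q)\rangle|$.
- Following $\pi_Q$ before layer $h$ and then $\pi_Q^{\rm est}$ gives $|\mathbb E\,\ell_h(Q';z_h)|=|\langle X_h(Q),W_h(Q')\rangle|$.
- The discrepancy of the optimal $Q$-function has mean zero under every policy.

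Set $D^\pi(Q\|M)=\sum_h(\mathbb E^{M,\pi}\ell_h(Q;z_h))^2$. Proposition 2.2 of Foster et al. (2023a) states that $\mathsf{odec}_\gamma\lesssim Hd/\gamma$ in the on-policy case $\pi_Q^{\rm est}=\pi_Q$. In general it gives $\mathsf{odec}_\gamma\lesssim\sqrt{H^2d/\gamma}$ for $\gamma\ge H^2d$.

**Corollary 2.1.** *Let $\Lambda=\log(2|\mathcal Q|)\log^4(10HT/\delta)$. For a suitable $\gamma$, with probability at least $1-\delta$,*
$$\mathbf{Reg}\lesssim HL_{\rm bi}\sqrt{d\Lambda T}\quad\text{(on-policy)},\qquad \mathbf{Reg}\lesssim H(dL_{\rm bi}^2\Lambda)^{1/3}T^{2/3}\quad\text{(general)}.$$

The corresponding exponents of $T$ are $3/4$ and $5/6$ in Foster et al. (2023a), and $2/3$ and $7/9$ in Liu et al. (2025). Here the only statistical input specific to the setting is Hoeffding's inequality.

## 3 Understanding the Role of Ranking

### 3.1 When Does Ranking Help?

Our first example uses the squared Bellman error, one of the divergences studied by Foster et al. (2023a):
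$$D^\pi(Q\|M)=\sum_h\mathbb E^{M,\pi}\big[(Q_h-\mathcal T_h^MQ_{h+1})^2(s_h,a_h)\big].$$
Here $\mathcal T^M_h$ is the Bellman operator. The statement also refers to the Dig-DEC, written $\mathsf{dig}_\gamma$ and defined in Section 3.4.

**Proposition 3.1.** *For every even $N\ge68$ and every $T$, there is a class of horizon-3 MDPs and a policy class, with $|\Psi|=N+1$ and $\sigma=0$, such that the following hold for the squared Bellman error.*

1. *There is a $(1,0)$-ranking oracle, and $\mathsf{tdec}_{192}=0$. Hence Theorem 2.1 gives $\mathbf{Reg}\lesssim\iota^3\log N$.*
2. *For every $\gamma>0$, every $\delta\le1/4$ and every optimistic oracle, the right side of (1) is at least $T/4$.*
3. *If $T\ge N^2$, every ordinary online oracle has $\mathbf{Est}(T,1/10)\ge N/300$.*
4. *For all $\gamma\ge1$, we have $\mathsf{odec}_\gamma\ge1/(4\gamma)$ and $\mathsf{dig}_\gamma\gtrsim1/(\gamma\log(2\gamma))$.*

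By parts 2 and 3, Theorem 2.1 cannot be proved by turning the ranking into an online oracle for the same divergence. By part 4, the smaller coefficient is a separate gain. Even with an estimation term equal to one, the other two coefficients would give bounds of order $\sqrt T$ up to logarithms.

### 3.2 Insufficiency of Pairwise Tests

Assumption 2.1 compares two hypotheses at a time, but the comparisons come from a score and are therefore transitive. This property cannot be dropped.

**Proposition 3.2.** *For every $N\ge2$ there is a problem with $|\Psi|=N$, $\sigma=0$ and $D\le1$ such that:*

1. *$\mathsf{tdec}_\gamma=\mathsf{odec}_\gamma=0$ for some $\gamma\lesssim\log N$.*
2. *There is a rule that selects one hypothesis from any pair, and any hypothesis selected over $\psi^\star$ has zero divergence at every past decision.*
3. *Every algorithm has expected regret $\gtrsim\min\{N,T\}$ for some model.*

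### 3.3 Necessity of the Target DEC

Foster et al. (2023a, Appendix A) ask whether their approach can be combined with the constrained DEC of Foster et al. (2023b). The target DEC serves this purpose. It gives upper bounds for every divergence, and for Hellinger distance it gives a lower bound for every finite class.

**Proposition 3.3.** *Let $\Psi=\mathcal M$ be finite and let $D$ be the squared Hellinger distance. There are absolute constants $c,C>0$ such that for all $\gamma$ and $T$, every algorithm satisfies*
$$\max_{M^\star\in\mathcal M}\mathbb E[\mathbf{Reg}]\ge c\min\{\gamma,\,T\cdot\mathsf{tdec}_\gamma\}-C\sqrt T.$$

Let $\gamma_T=\inf\{\gamma\ge1:T\cdot\mathsf{tdec}_\gamma\le\gamma\}$. The minimax regret is then at least $\Omega(\gamma_T)-O(\sqrt T)$. By Theorem 2.1 it is at most $\gamma_T\log(2|\mathcal M|)+\sqrt{T\log(2|\mathcal M|)}$, up to logarithms of $T$.

### 3.4 Comparison with the Dig-DEC

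In our notation, the coefficient of Liu et al. (2025) for stochastic problems is
$$\mathsf{dig}_\gamma=\sup_{\rho\in\Delta(\Psi)}\inf_p\sup_{\nu\in\Delta(\mathcal M)}\mathbb E\Big[v(\psi_M)-f^M(\pi)-\gamma\,\mathrm{KL}\big(\nu(\cdot\mid\pi,z)\,\|\,\rho\big)-\gamma D^\pi(\psi\|M)\Big].$$
Here $\pi\sim p$, $M\sim\nu$, $z\sim M(\pi)$ and $\psi\sim\rho$, and $\nu(\cdot\mid\pi,z)$ is the posterior law of $\psi_M$.

The Dig-DEC can be larger than the target DEC, by Proposition 3.1. It can also be smaller, when $D$ ignores useful information. In that case our random run lengths still improve its estimation term.

**Proposition 3.4.** *Suppose that $\Pi$ and the outcome space are finite, and that the hypothesis of Proposition 2.1 holds with $\eta=1$. Put $\beta=4c$. For every $\gamma>0$ there is an algorithm with*
$$\mathbb E[\mathbf{Reg}]\le2T\cdot\mathsf{dig}_\gamma+O\big(1+\gamma(1+\beta)\log(2|\Psi|)\log(2T)\big).$$

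For the normalized average Bellman error of Liu et al. (2025), we have $\beta\lesssim\log(2HT)$. Their factor $T^{1/3}$ thus becomes polylogarithmic.

## References

- Dong, Peng, Wang and Zhou (2020). Root-$n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. COLT.
- Du, Kakade, Lee, Lovett, Mahajan, Sun and Wang (2021). Bilinear classes: A structural framework for provable generalization in RL. ICML.
- Foster, Kakade, Qian and Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Foster, Golowich, Qian, Rakhlin and Sekhari (2023a). Model-free reinforcement learning with the Decision-Estimation Coefficient. arXiv:2211.14250.
- Foster, Golowich and Han (2023b). Tight guarantees for interactive decision making with the Decision-Estimation Coefficient. arXiv:2301.08215.
- Foster, Han, Qian and Rakhlin (2024). Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122.
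- Glasgow and Rakhlin (2023). Tight bounds for $\gamma$-regret via the Decision-Estimation Coefficient. Preprint.
- Hu, Qian and Simchi-Levi (2026). Model-based reinforcement learning with double oracle efficiency in policy optimization and offline estimation. arXiv:2605.00393.
- Jiang, Krishnamurthy, Agarwal, Langford and Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. ICML.
- Lattimore and György (2021). Mirror descent and the information ratio. COLT.
- Littlestone (1988). Learning quickly when irrelevant attributes abound. Machine Learning.
- Liu, Wei and Zimmert (2025). An improved model-free Decision-Estimation Coefficient with applications in adversarial MDPs. arXiv:2510.08882.
- Pacchiano, Dann, Gentile and Bartlett (2020). Regret bound balancing and elimination for model selection in bandits and RL. Preprint.
- Qin and Zhang (2026). Taming the monster every context. arXiv:2602.09456.
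- Rhee and Glynn (2015). Unbiased estimation with square root convergence for SDE models. Operations Research.
- Simchi-Levi and Xu (2022). Bypassing the monster. Mathematics of Operations Research.
- Wei and Luo (2021). Non-stationary reinforcement learning without prior knowledge. COLT.
- Xu and Zeevi (2023). Bayesian design principles for frequentist sequential learning. ICML.
- Zhang (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM Journal on Mathematics of Data Science.

## A Additional Related Work

The closest reduction is that of Foster et al. (2024). It uses only the output of an offline estimator, whereas we use a full ranking. It builds a version space around that output and obtains an online estimator, which Proposition 3.1 rules out in our setting. Offline oracles are also used for contextual bandits (Simchi-Levi and Xu, 2022; Qin and Zhang, 2026) and model-based reinforcement learning (Hu et al., 2026). Dong et al. (2020) obtain $\sqrt T$ regret for low Bellman rank with finitely many actions.

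Several of our ingredients have precedents. Halving is classical (Littlestone, 1988). Checking observed rewards against a promised value appears in Jiang et al. (2017) and Pacchiano et al. (2020). Our run lengths resemble randomized multilevel estimators (Rhee and Glynn, 2015) and the schedule of Wei and Luo (2021). The proof of Proposition 3.3 is in the style of Foster et al. (2023b) and Glasgow and Rakhlin (2023). The minimax step for Proposition 3.4 follows Lattimore and György (2021) and Xu and Zeevi (2023). We know of no earlier use of the billing rule in Algorithm 1.

## B Technical Tools

Write $\xi^t=r^t-f^\star(\pi^t)$.

**Lemma B.1.** *Let $a^t\in\{-1,0,1\}$ be determined before $r^t$ is drawn. With probability at least $1-e^{-\iota}$, for all $t$,*
$$\sum_{i\le t}a^i\xi^i\le\varepsilon\sum_{i\le t}|a^i|+\frac{\sigma^2\iota}{2\varepsilon}.$$

*Proof.* The case $\sigma=0$ is trivial. Otherwise, with $\lambda=2\varepsilon/\sigma^2$, the process $\exp(\lambda\sum_{i\le t}(a^i\xi^i-\varepsilon|a^i|))$ is a supermartingale. Apply Ville's inequality. ∎

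**Lemma B.2.** *Let $X_j,Y_j\in[0,K]$ be adapted, with $\mathbb E_{j-1}X_j\le\mathbb E_{j-1}Y_j$. With probability at least $1-e^{-\iota}$, every partial sum of $X_j-3Y_j$ is at most $6K\iota$.*

*Proof.* On $[0,1]$ we have $e^x\le1+(e-1)x$ and $e^{-x}\le1-(1-1/e)x$. By Cauchy–Schwarz,
$$\big(\mathbb E_{j-1}e^{(X_j-3Y_j)/(6K)}\big)^2\le\exp\Big(\frac{e-1}{3K}\mathbb E_{j-1}X_j-\frac{e-1}{eK}\mathbb E_{j-1}Y_j\Big)\le1.$$
Apply Ville's inequality. ∎

**Lemma B.3** (Foster et al., 2024, Lemma D.2). *The squared Hellinger distance between the laws $\mathbb P,\mathbb Q$ of two finite sequences is at most $7$ times the $\mathbb P$-expected sum of the squared Hellinger distances between their one-step conditional laws.*

## C Proofs from Section 2

### C.1 Proof of Theorem 2.1

We use throughout that $1/T\le\varepsilon\le w\le1$, $1\le b\le T$ and $\iota\ge2$. A distribution satisfying (4) exists because $\varepsilon>\mathsf{tdec}_\gamma$.

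At the start of a block, $|S|\ge s/2>2m-2$. Hence every member of $S_{\rm top}$ has a score no larger than that of any member of $S_{\rm bot}$.

**Step 1: the shortfall in a phase.** Put $y^t=U-r^t-90w$. By the stopping rule, the sum of $y^t$ over a block is at most $7b+3\le10b$. For this step only, bill an abandoned block as well.

A bill is at most $\Theta$ before each addition, so it never exceeds $\Theta+10b$. Each block is billed to exactly $m$ of the stage's $s$ hypotheses. Therefore
$$\sum_{t\in\text{stage}}y^t\le\frac sm(\Theta+10b)\le5\Theta.$$
Each completed stage more than halves $S$, so a phase has at most $\log_2(2|\Psi|)$ stages. Thus every phase, completed or not, satisfies
$$\sum_{t\in\text{phase}}y^t\le R.\tag{5}$$

**Step 2: one block in expectation.** Call a block *relevant* if $U\ge v^\star$ and $\psi^\star\in S_{\rm bot}$. This is determined before $(\pi,n)$ is drawn. For a relevant block, define
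$$g=U-f^\star(\pi)+w\in[w,2],\qquad \bar n=\min\{n,2b/g\},\qquad \kappa=\mu\{\psi:\bar n\,D^\pi(\psi\|M^\star)>\beta\}.$$
Let $X=\bar ng$ and $Y=6w\bar n+8b\iota\kappa$. Both lie in $[0,14b\iota]$. We claim that, conditionally on the past,
$$\mathbb EX\le\mathbb EY.\tag{6}$$

Since $\psi^\star\in\Psi_{U-w}$, inequality (4) applies to $M^\star$ and gives
$$\mathbb Eg\le3w+\gamma\,\mathbb E_{\pi\sim p,\psi\sim\mu}D^\pi(\psi\|M^\star).$$
Fix $\pi$ and $\psi$, and let $d=D^\pi(\psi\|M^\star)\le\beta$. If $d\le\beta g/(2b)$, then $\gamma d\le g/2$. Otherwise $(2b/g)d>\beta$, so
$$\mathbb P(\bar nd>\beta\mid\pi)=\mathbb P(n>\beta/d)=\frac1{\lfloor\beta/d\rfloor+1}\ge\frac d{2\beta}.$$
In both cases $\gamma d\le g/2+2b\,\mathbb P(\bar nd>\beta\mid\pi)$. Averaging and rearranging,
$$\mathbb Eg\le6w+4b\,\mathbb E\kappa.$$

The conditional mean $\mathbb E[\bar n\mid\pi]$ is a nonincreasing function of $g$. It is at most $1+\log(2b/g)\le1+\log(2T^2)\le2\iota$. Chebyshev's association inequality now gives
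$$\mathbb E[\bar ng]\le\mathbb E\bar n\cdot\mathbb Eg\le6w\,\mathbb E\bar n+8b\iota\,\mathbb E\kappa,$$
which is (6).

**Step 3: a good event.** At most $T$ stages contain a round; number them in order. Consider the following statements.

- (a) For every interval $I$ of rounds, $|\sum_{t\in I}\xi^t|\le\varepsilon|I|+b$.
- (b) In every stage and at all times, the sum of $-\xi^t-\varepsilon$ over the rounds of relevant blocks is at most $b$.
- (c) In every stage and at all times, the sum of $X-3Y$ over relevant blocks is at most $84b\iota^2$.
- (d) $\mathbf{Reg}\le3\sum_t(v^\star-f^\star(\pi^t))+6\iota$.
- (e) In every stage, at most $s/T$ of its $s$ initial hypotheses are *exceptional*, meaning that (2) fails for them at some time on the stage's data.

Lemma B.1 gives (a) with $2T$ applications, one for each starting round and sign. It gives (b) with $T$ applications. Lemma B.2 and (6) give (c) with $T$ applications, setting $X=Y=0$ outside the relevant blocks of the given stage. One more application of Lemma B.2, to each round's expected and realized suboptimality, gives (d). These statements fail with total probability at most $5Te^{-\iota}=\delta/2$.

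Conditionally on the past, the data of a stage come from an adaptive strategy. So the expected number of exceptional hypotheses is at most $\eta s$. By Markov's inequality and a union bound over stages, (e) fails with probability at most $T^2\eta=\delta/2$. From now on, assume (a)–(e).

**Step 4: the truth is never removed.** Let $k$ be the length of a completed relevant block. We first show that
$$\bar n\le k\le5\bar n.\tag{7}$$
By (a), after $j$ rounds the block's sum of $U-r^t+2w$ lies between $jg-b$ and $3jg+b$. If the block stops early, then $3kg+b>7b$, so $k>2b/g$. Otherwise $k=n$. This proves the lower bound. For the upper bound, the block did not stop after $k-1$ rounds, so $(k-1)g\le8b$. Hence $kg\le10b$, and also $k\le n$.

Now fix a stage with $U\ge v^\star$. The sums below range over its relevant blocks completed by any given time.

Suppose that $\psi$ contributes to $\kappa$ in one of these blocks. By (7), that block is a run with $kD^\pi(\psi\|M^\star)>\beta$. If $\psi$ lies in $S_{\rm top}$ in a later relevant block, its score is then at most that of $\psi^\star$, so $\psi$ is exceptional. Thus a non-exceptional hypothesis contributes at most once. An exceptional one contributes at most $T$ times. By (e),
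$$\sum\kappa\le\frac{s+T\cdot s/T}{m}\le8.$$
Using (b), then (7), then (c), the bill of $\psi^\star$ is at most
$$\begin{aligned}\sum(kg-90wk)+b&\le\sum(5X-90w\bar n)+b\\&\le\sum(15Y-90w\bar n)+420b\iota^2+b\\&=120b\iota\sum\kappa+420b\iota^2+b\;\le\;\Theta.\end{aligned}$$

So if $U\ge v^\star\ge U-w$, then $\psi^\star$ stays in $S$ and the phase is never completed. If $v^\star<U-w$, completing the phase leaves $U>v^\star$. By induction, $U\ge v^\star$ at all times.

**Step 5: each epoch has few phases.** Suppose that epoch $e$ has $T_e\le2^e$ rounds and starts $K_e$ phases. Let $G_e$ be the value of $U-v^\star$ at its start. Each completed phase lowers $U$ by $w_e$, so $K_e\le1+G_e/w_e$.

Write $U^t$ for the value of $U$ in round $t$. By (5) and (a),
$$\sum_{t\in\text{epoch }e}\big(U^t-f^\star(\pi^t)\big)\le91w_eT_e+(K_e+1)R.\tag{8}$$
If epoch $e+1$ exists, then $T_e=2^e$ and each summand is at least $G_{e+1}$. Also $w_{e+1}\ge w_e/2$. When $w_e<1$ we have $R/2^e\le w_e/4$, and so
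$$K_{e+1}\le1+2\Big(91+\frac{K_e+1}4\Big).$$
When $w_e=1$ we have $K_{e+1}\le3$. Since $K_0\le2$, induction gives $K_e\le367$ for all $e$.

**Step 6: conclusion.** Sum (8) over the epochs, using $U^t\ge v^\star$ and $w_eT_e\le\varepsilon T_e+4R$. This gives
$$\sum_t\big(v^\star-f^\star(\pi^t)\big)\le91\varepsilon T+732R\log_2(2T).$$
By (d),
$$\mathbf{Reg}\lesssim\varepsilon T+\Big(1+\gamma\beta+\frac{\sigma^2\iota}\varepsilon\Big)\iota^3\log(2|\Psi|).$$
Substituting the value of $\varepsilon$ proves (3). ∎

### C.2 Proof of Proposition 2.1

Fix a starting round and a length $k$. Couple the interaction with one that repeats the decision of the starting round $k$ times. The two agree on this interval whenever it is a run, and the second has conditionally i.i.d. outcomes.

Take a union bound over at most $T^2$ intervals and the two hypotheses $\psi,\psi^\star$. With probability at least $1-\eta$, both estimates have the stated accuracy on every run. Then $L^t(\psi^\star)\le\sqrt c$. If $L^t(\psi)\le L^t(\psi^\star)$, every run $I\subseteq[t]$ satisfies
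$$\sqrt{|I|D^{\pi_I}(\psi\|M^\star)}\le L^t(\psi)+\sqrt c\le2\sqrt c.\qquad∎$$

### C.3 Proof of Corollary 2.1

Let $\widehat E(Q)$ be the Euclidean norm of the vector of the $H$ empirical mean discrepancies. By Hoeffding's inequality, Proposition 2.1 applies with $c=2HL_{\rm bi}^2\log(4HT^2/\eta)$.

We may assume $\Lambda\le T$, since the claims are otherwise trivial. Theorem 2.1 then gives
$$\mathbf{Reg}\lesssim T\cdot\mathsf{odec}_\gamma+\gamma HL_{\rm bi}^2\Lambda+\sqrt{\Lambda T}.$$
Insert the two bounds on $\mathsf{odec}_\gamma$ and balance the first two terms. The third term is dominated in both cases. If the balancing value in the general case has $\gamma<H^2d$, the claimed bound exceeds $T$ and holds trivially. ∎

## D Proofs from Section 3

### D.1 Proof of Proposition 3.1

**Construction.** Let $\mathcal X$ be a set of $50T^2$ states. The models $M_{i,\zeta}$ are indexed by $i\in\{0,\dots,N\}$ and $\zeta:\mathcal X\to\{0,1\}^N$. At the initial state, three kinds of action end the episode:

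- The action *safe* pays $1/2$.
- Each arm $k\in[N]$ pays $\mathbf 1\{i=k\}$.
- Each subset $A\subseteq[N]$ pays $\frac18\mathbf 1\{i\in A\}$.

A further action $\bot$ pays nothing and leads to a uniformly random $x\in\mathcal X$. From $x$, a single action with zero reward leads to a state $y\in\{0,1\}^N$. The coordinates $y_j$ with $j\le i$ are fresh fair bits, and $y_j=\zeta_j(x)$ for $j>i$. At $y$, the action *stop* pays $0$, and action $k\in[N]$ pays $\frac12y_k\mathbf 1\{i=k\}$.

Let $\Pi$ consist of the deterministic policies that stop at every $y$, identified with their first action. It contains a policy of optimal value for each model, and all its returns are deterministic.

The optimal $Q$-function depends only on $i$, so we identify $\Psi$ with $\{0,\dots,N\}$. Hypothesis $0$ has $v(0)=1/2$ and assigns value $0$ to all $x$ and $y$. Hypothesis $j\ge1$ has $v(j)=1$ and assigns value $y_j/2$ to $y$ and $1/4$ to $x$. The divergence of $j$ from $M_{i,\zeta}$ is therefore as follows.

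| Decision | Divergence |
|---|---|
| safe | $0$ |
| arm $k$ | $(\mathbf 1\{j=k\}-\mathbf 1\{i=k\})^2$ |
| subset $A$ | $\frac1{64}(\mathbf 1\{j\in A\}-\mathbf 1\{i\in A\})^2$ |
| $\bot$ | $\frac1{16}\mathbf 1\{j>i\}$ |

Let $\mathbb P_i$ be the law of the interaction when $\zeta$ is uniformly random. Any guarantee that holds for every model also holds under $\mathbb P_i$. The laws $\mathbb P_i$ and $\mathbb P_N$ can be coupled to agree until some $x$ repeats, or until a decision with different rewards under $i$ and $N$ is played. A repeat has probability at most $1/100$.

**Part 1.** Let $L^t(j)=j$ if $j$ predicts every observed reward, and $L^t(j)=N+1$ otherwise. A hypothesis scored no worse than the truth $i$ predicts every reward and has $j\le i$. By the table, its divergence is zero at every past decision.

For the target DEC, if $u\le1/2$, play safe. If $u>1/2$, then $\mu$ is supported on $[N]$ and $i\ge1$. If $\mu(k)\ge1/3$ for some $k$, play arm $k$. Either the reward is $1$ or the mean divergence is at least $1/3$. Otherwise some subset $A$ has $\mu(A)\in[1/3,2/3]$, and playing it gives mean divergence at least $1/192$. Hence $\mathsf{tdec}_{192}=0$.

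**Part 2.** We have $\mathsf{odec}_\gamma\ge0$. Also $\mathbf{OptEst}_\gamma\ge0$, because all its terms are nonnegative when $i=N$. So it suffices to bound one term of (1).

Let $\gamma\le16$. Take $\mu$ uniform on the first half of $[N]$, and average over $i$ in the second half. The objective defining $\mathsf{odec}_\gamma$ is $1/2$ at safe and $1$ at $\bot$. It is at least $1-1/8-16/64$ at a subset, and at least $1-34/N$ at an arm. Hence $\mathsf{odec}_\gamma\ge1/2$.

Let $\gamma\ge16$. Play $\bot$ in every round and put $q=\sum_t\mu^t([N])$. Multiplied by $\gamma$, the optimistic error equals $(T-q)/2$ under $\mathbb P_N$. Under $\mathbb P_0$ it equals $(\gamma/16-1/2)q\ge q/2$. With probability at least $1-2\delta-1/100>0$, the coupling succeeds and both guarantees hold. Hence $\gamma\cdot\mathbf{OptEst}_\gamma\ge T/4$.

**Part 3.** Use periods $k=1,\dots,N-1$ of $N$ rounds each. In period $k$, play arm $k$ with probability $1/(10N)$, and split the remaining probability equally between $\bot$ and the subset $\{k,\dots,N\}$. Let $a_k$ be the sum of $\mu^t(k)$ over period $k$.

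Under $\mathbb P_k$, the action $\bot$ penalizes every $j>k$ and the subset penalizes every $j<k$. So the error is at least $(N-a_k)/150$. Under $\mathbb P_N$, the arms make the error at least $\sum_ka_k/(10N)$.

Suppose that $\mathbf{Est}(T,1/10)<N/300$. Then $\mathbb P_k(a_k>N/2)\ge0.9$. Through the end of period $k$, rewards under $k$ and $N$ differ only if arm $k$ is drawn, which has probability at most $0.1$. So $\mathbb P_N(a_k>N/2)\ge0.79$.

By Markov's inequality, with $\mathbb P_N$-probability at least $0.58$, at least half of the periods have $a_k>N/2$. The error is then at least $(N-1)/40>N/300$, a contradiction.

**Part 4.** Let $\mu$ put mass $1-a$ on hypothesis $0$ and mass $a$ on hypothesis $1$. Against $i=0$, the objective of $\mathsf{odec}_\gamma$ is $a/2$ at safe and at least $1/2+a/2-\gamma a$ elsewhere. Take $a=1/(2\gamma)$.

For the Dig-DEC, take $\rho=\mu$, and let $\nu$ put masses $1-a$ and $a$ on $M_{0,\zeta}$ and $M_{1,\zeta}$. The objective is $a/2$ at safe. Elsewhere, the regret is at least $(1-a)/2$. The expected KL term is a mutual information, so it is at most $a\log(e/a)$. The mean divergence is at most $2a$. For $a=c/(\gamma\log(2\gamma))$ with $c$ a small absolute constant, the objective is at least $a/2$ at every decision. ∎

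### D.2 Proof of Proposition 3.2

Let $k=\lceil37\log N\rceil$. There is a tournament on $[N]$ in which, for all disjoint sets $B,J$ of size $k$, at least $k^2/3$ edges go from $B$ to $J$. Indeed, by Hoeffding's inequality a uniformly random tournament fails with probability at most $N^{2k}e^{-k^2/18}<1$.

Let $\Psi=[N]$ and $\Pi=[N]\cup\{\bot\}$. Model $M_i$ pays $\mathbf 1\{\pi=i\}$ and gives no other observation. For an arm $a$, put $D^a(j\|M_i)=(\mathbf 1\{j=a\}-\mathbf 1\{i=a\})^2$. Put $D^\bot(j\|M_i)=\mathbf 1\{i\to j\}$.

*Part 1.* Fix $\mu$. If some atom has mass at least $1/(4k)$, play that arm. Either the reward is $1$ or the mean divergence is at least $1/(4k)$.

Otherwise, consider any set $B$ of size $k$. Fewer than $k$ vertices outside $B$ receive fewer than $k/3$ edges from $B$. These vertices and $B$ together have mass at most $1/2$. So the average of $\mu\{j:i\to j\}$ over $i\in B$ is at least $1/6$. It follows that
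$$B_0=\{i:\mu\{j:i\to j\}<1/6\}$$
has fewer than $k$ elements.

Play each arm in $B_0$ with probability $1/(2k)$, and play $\bot$ otherwise. The mean divergence is at least $(1-\mu(i))/(2k)$ for $i\in B_0$, and at least $1/12$ for $i\notin B_0$. Both are at least $1/(4k)$, so $\mathsf{odec}_{4k}=0$.

*Part 2.* If exactly one hypothesis in the pair predicts all observed rewards, select it. Otherwise select the tournament winner. If $j$ is selected over the truth $i$, then $j$ predicts all rewards and $j\to i$. All its past divergences are therefore zero.

*Part 3.* For uniformly random $i$, any algorithm finds the rewarding arm within $\min\{T,\lfloor N/2\rfloor\}$ rounds with probability at most $1/2$. ∎

### D.3 Proof of Proposition 3.3

Put $\Delta=\mathsf{tdec}_\gamma/2$. By taking $C$ large, we may assume that $\min\{\gamma,T\Delta\}\ge10^4\sqrt T$. In particular, $\gamma\Delta\ge1$.

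There are $u\le1$ and $\mu\in\Delta(\Psi_u)$ such that for every $\pi$, some model $M$ satisfies
$$u-f^M(\pi)-\gamma\,\mathbb E_{M'\sim\mu}D^\pi(M'\|M)\ge\Delta.$$
Let $\bar M$ be the mixture model of $\mu$, and put $J(\pi)=\mathbb E_{M'\sim\mu}D^\pi(M'\|\bar M)$. Convexity and the triangle inequality give $J(\pi)\le4\,\mathbb E_{M'\sim\mu}D^\pi(M'\|M)$. Mean rewards of two models differ by at most $\sqrt D\le\gamma D/2+1/(2\gamma)$. Hence, for every $\pi$,
$$1\ge\phi(\pi):=u-f^{\bar M}(\pi)\ge\frac\Delta2+\frac\gamma8J(\pi).$$

Let $B=\min\{T\Delta/2,\gamma/10^4\}\ge\sqrt T$. Let $\tau$ be the first time at which $\sum_{t\le\tau}\phi(\pi^t)\ge B$. On every path, $\tau\le T$ and
$$\sum_{t\le\tau}J(\pi^t)\le8(B+1)/\gamma\le0.0016.$$
So there is $M'$ in the support of $\mu$ for which $Z=\sum_{t\le\tau}D^{\pi^t}(M'\|\bar M)$ has mean at most $0.0016$ under $\bar M$.

By Lemma B.3, the stopped histories under $\bar M$ and $M'$ are within total variation distance $\sqrt{7\cdot0.0016}<0.11$. Together with Markov's inequality, this shows that $Z\le1$ with probability at least $1/2$ under $M'$. On that event, Cauchy–Schwarz gives
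$$\sum_{t\le\tau}\big(v(M')-f^{M'}(\pi^t)\big)\ge\sum_{t\le\tau}\phi(\pi^t)-\sqrt{TZ}\ge B-\sqrt T.$$
The expected regret under $M'$ is therefore at least $(B-\sqrt T)/2$. ∎

### D.4 Proof of Proposition 3.4

**A minimax step.** Fix $\rho$. We claim that there are a distribution $p$ and a kernel $G(\cdot\mid\pi,z)\in\Delta(\operatorname{supp}\rho)$ such that every $M$ with $\rho(\psi_M)>0$ satisfies
$$\mathbb E\Big[v(\psi_M)-f^M(\pi)-\gamma\log\frac{G(\psi_M\mid\pi,z)}{\rho(\psi_M)}-\gamma D^\pi(\psi\|M)\Big]\le\mathsf{dig}_\gamma+\frac1T,\tag{9}$$
where $\pi\sim p$, $z\sim M(\pi)$ and $\psi\sim\rho$.

Restrict to $G\ge\alpha\rho$, where $\alpha=1-e^{-1/(\gamma T)}$. In the variables $p(\pi)$ and $p(\pi)G(\psi\mid\pi,z)$, the left side of (9) is continuous and convex on a compact convex set. By the minimax theorem, it suffices to satisfy (9) on average over each given finitely supported prior $\nu$. The choice $G=(1-\alpha)\nu(\cdot\mid\pi,z)+\alpha\rho$ and the definition of $\mathsf{dig}_\gamma$ achieve this.

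**Algorithm.** Start with $\rho$ uniform. In each block, compute $(p,G)$ as in (9). Draw $\pi\sim p$ and an independent $n\in[T]$ with $\mathbb P(n\ge k)=1/k$ for $k\le T$. Play $\pi$ for $n$ rounds, and then make one of two updates.

- With probability $q=1/(1+4\beta)$, replace $\rho$ by $G(\cdot\mid\pi,z)$, where $z$ is the first outcome of the block.
- Otherwise, delete every $\psi$ with $\sqrt n\,\widehat E(\psi)>\sqrt c$ and renormalize. If nothing remains, play arbitrarily from then on.

**Analysis.** The truth is deleted with probability at most $1/T$. At an additive cost of one, we may analyze the process that never deletes it. We also let the last block finish, so the total length is at most $2T$.

A hypothesis with divergence $d$ at $\pi$ fails the test with probability at least $1/2$ when $nd>\beta$. Averaged over $n$, it fails with probability at least $(d-\beta/T)/(4\beta)$. Deleting mass $x$ increases $\log\rho(\psi^\star)$ by at least $x$.

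Since $(1-q)/(4\beta)=q$, inequality (9) shows that the conditional expected increase of $\log\rho(\psi^\star)$ in a block is at least
$$\frac q\gamma\Big(\mathbb E_{\pi\sim p}[v^\star-f^\star(\pi)]-\mathsf{dig}_\gamma-\frac{1+\gamma\beta}T\Big).$$
There are at most $T$ blocks, and the total increase is at most $\log|\Psi|$. Multiply by $(\gamma/q)\,\mathbb En$, where $\mathbb En\le1+\log T$, and sum over blocks. Since $n$ is independent of $\pi$, we obtain
$$\mathbb E[\mathbf{Reg}]\le2T\cdot\mathsf{dig}_\gamma+2(1+\gamma\beta)+\gamma(1+4\beta)(1+\log T)\log|\Psi|+1.\qquad∎$$
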